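# SHORT PROOFS OF SINGER'S DUALITY THEOREMS FOR SUPREMIZATION AND REVERSE CONVEX INFIMIZATION, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Singer's duality formula for $\sup(h-f)(F)$, with $h$ a $W$-convex functional and $f$ arbitrary, without second conjugates or interchange of suprema. We prove his hyperplane formula for reverse convex infimization by writing down the required support functional. Here the objective is upper semi-continuous, the perturbation satisfies his closure condition, and the excluded convex sets are non-empty, bounded, and either closed or with non-empty interior, in a locally convex space of dimension at least two. We also compute his surrogate dual value for regular $W$-quasi-convex supremization. The last two results correct statements which fail as printed.

## §1. Introduction

Let $G$ be a non-empty subset of a set $F$, and let $h,f:F\to\overline R=[-\infty,+\infty]$. We are concerned with dual expressions for

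$$\sup(h-f)(F),\qquad \sup h(G),\qquad \inf h(G). \tag{1.1}$$

Singer's preprint *Two papers on optimization* treats the first two problems in [13] and the third in [14]. It does not single out one theorem. We take as its main results the Lagrangian theorem ([13], theorem 5.2) and the hyperplane theorem ([14], theorem 3.2). We also prove the half-space theorems (theorem 3.1 of each paper).

The Lagrangian theorem extends the formula of Singer [10] and Toland [16]. The proofs known to us first establish that $h$ equals its second conjugate. They then either interchange two suprema ([13]; see also [8], theorem 3.3) or use the fact that conjugation does not increase $\sup(h-f)$ (see [17]). In [13], where all functionals may be infinite, one also needs the calculus of Moreau's two additions [7]. Our proof keeps the easy inequality of the second method and gets the reverse one directly from the definition of $W$-convexity. Its only tool is the rule (2.1) for moving a term across an inequality.

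The hyperplane theorem is deduced in [14] from level set criteria and two support theorems, quoted from [11], corollary 2, and [12], Addendum. These contain the main difficulty, which is to pass a support hyperplane of a convex set through a prescribed outside point. Chien [1] later studied this problem in locally convex spaces. We replace both support theorems by the explicit formula (4.3). The only results quoted in our proofs are standard forms of the Hahn–Banach separation theorem.

**Remark 1.1.** a) The Lagrangian theorem and [14], theorem 3.1, are proved with no added hypotheses. The other two are false as printed. Theorem 3.1 of [13] can fail when a dual functional is unbounded above on $G$; we find the exact dual value under its printed hypotheses. Theorem 3.2 of [14] can fail in dimension less than two or when an excluded set is empty; we prove it in all other cases, and without a norm.

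b) The simplifications are mainly those of theorems 2.1 and 4.2 below. For the half-space theorems we keep Singer's separation arguments and only remove the intermediate propositions.

c) Several ingredients are old. Rule (2.1) is residuation (see [5], [17]). Comparing functionals through their elementary minorants is the basic idea of [6]. The passage from a ratio to a difference in (4.3) is familiar from fractional programming [2]. We have not compared lemma 4.1 with the proofs in [1], [11], [12] or the monograph [15], and claim no priority for it.

In §2 we shall prove the Lagrangian theorem, and in §3 the half-space theorem for supremization. Reverse convex infimization is treated in §4 and specialized to systems in §5.

Linear spaces are real, locally convex spaces are Hausdorff, and $X^*$ is the continuous dual of $X$. Inequalities between functionals are pointwise. We put $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

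## §2. Lagrangian duality for differences

Let $W\subseteq\overline R^F$. A functional $h$ is *$W$-convex* [3] if $h=\sup\{w\in W\mid w\le h\}$.

For $a,b\in\overline R$, let $a\ominus b$ be $a-b$, with value $-\infty$ when $a=b=\pm\infty$. This is Moreau's lower sum of $a$ and $-b$, used in [13]. We have

$$a\ominus b\le c\iff a\le b+c\qquad(a,b\in\overline R,\ c\in R). \tag{2.1}$$

Indeed, both sides are true if $a=-\infty$ or $b=+\infty$, and both are false in the other cases with an infinite term.

The *$W$-conjugate* of any $k:F\to\overline R$ is $k^W(w)=\sup_{y\in F}\{w(y)\ominus k(y)\}$. By (2.1),

$$k^W(w)\le r\iff w\le k+r\qquad(w\in W,\ r\in R). \tag{2.2}$$

**Theorem 2.1** ([13], theorem 5.2). *If $W\subseteq\overline R^F$ and $h:F\to\overline R$ is $W$-convex, then every $f:F\to\overline R$ satisfies*

$$\sup_{y\in F}\{h(y)\ominus f(y)\}=\sup_{w\in W}\{f^W(w)\ominus h^W(w)\}. \tag{2.3}$$

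**Proof.** We show that the two sides have the same real upper bounds $c$. By (2.1), this means that

$$h\le f+c\iff f^W\le h^W+c.$$

Let $h\le f+c$. For every real $r$, the inequality $w\le h+r$ implies $w\le f+r+c$. So $f^W\le h^W+c$, by (2.2).

Conversely, let $f^W\le h^W+c$. For $w\in W$, (2.2) gives

$$w\le h\ \Longrightarrow\ h^W(w)\le0\ \Longrightarrow\ f^W(w)\le c\ \Longrightarrow\ w\le f+c.$$

Since $h$ is the supremum of these $w$, we get $h\le f+c$. ∎

**Corollary 2.1** ([13], theorem 5.1). *If $h$ is $W$-convex and $G\subseteq F$, then*

$$\sup h(G)=\sup_{w\in W}\{\sup w(G)\ominus h^W(w)\}. \tag{2.4}$$

**Proof.** In (2.3), take $f=0$ on $G$ and $f=+\infty$ elsewhere. ∎

**Remark 2.1.** In [13], the term $-h^W(w)$ of (2.4) is written as $\inf_{y\in F}\{h(y)\dot+-w(y)\}$. This is the same number, since the upper sum $b\dot+-a$ equals $-(a\ominus b)$.

## §3. Surrogate duality for supremization

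A set $M\subseteq F$ is *$W$-convex* [4] if every $y\notin M$ satisfies $w(y)>\sup w(M)$ for some $w\in W_0=W\setminus\{0\}$. Put

$$S_c=\{y\in F\mid h(y)\le c\},\qquad s_w=\sup w(G),$$

$$\varphi_w(t)=\inf\{h(y)\mid y\in F,\ w(y)\ge t\}\qquad(t\in\overline R).$$

Each $\varphi_w$ is non-decreasing. As in [13], $h$ is *regular* with respect to $w$ if $\varphi_w(s)=\sup\{\varphi_w(t)\mid t\in R,\ t<s\}$ for all real $s$. The primal and dual values are

$$\alpha=\sup h(G),\qquad \beta=\sup_{w\in W_0}\varphi_w(s_w).$$

**Theorem 3.1.** *Let $W\subseteq\overline R^F$, and suppose that $S_c$ is $W$-convex for every real $c<\alpha$.*

a) *We have*

$$\alpha=\sup\{\varphi_w(t)\mid w\in W_0,\ t\in R,\ t<s_w\}. \tag{3.1}$$

b) *If $h$ is also regular with respect to every $w\in W_0$, then*

$$\beta=\max\Big\{\alpha,\ \sup_{w\in W_0,\ s_w=+\infty}\varphi_w(+\infty)\Big\}. \tag{3.2}$$

*In that case $\alpha=\beta$ whenever every $w\in W$ is bounded above on $G$.*

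**Proof.** a) If $t<s_w$, the set $\{w\ge t\}$ meets $G$, so $\varphi_w(t)\le\alpha$. Given a real $c<\alpha$, choose $g\in G\setminus S_c$, and then $w\in W_0$ and $t\in R$ with $\sup w(S_c)<t<w(g)$. Then $t<s_w$ and $\{w\ge t\}$ misses $S_c$, so $\varphi_w(t)\ge c$.

b) By (3.1) and monotonicity, $\beta\ge\alpha$. If $s_w$ is real, regularity and (3.1) give $\varphi_w(s_w)\le\alpha$. If $s_w=-\infty$, then $\varphi_w(s_w)=\inf h(F)\le\alpha$. The remaining terms of $\beta$ are those displayed in (3.2). ∎

**Remark 3.1.** a) Theorem 3.1 of [13] asserts $\alpha=\beta$ with no boundedness assumption. For real-valued $w$, however, $\varphi_w(+\infty)=+\infty$. Thus, for $W\subseteq R^F$, (3.2) shows that the assertion holds *if and only if* $\alpha=+\infty$ or every $w\in W$ is bounded above on $G$. For example, $F=G=R$, $W=F^*$, $h=0$ satisfy the printed hypotheses, while $\alpha=0$ and $\beta=+\infty$.

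b) The proof in [13] uses regularity at $s_w$, which need not be real. If regularity is required also at $s=+\infty$, then (3.1) gives $\alpha=\beta$ for every $G$.

c) The level set criteria (theorem 2.1 of [13] and of [14]) are not needed here, but they can be checked directly. Let $\Delta_w\subseteq F$ $(w\in W)$, and let $L_c$ be either $\{h<c\}$ or $S_c$. The assertion "every $\Delta_w$ meets $L_c$" is true for real $c$ above $\sup_w\inf h(\Delta_w)$ and false for real $c$ below it. This property determines that value. The same holds for "some $\Delta_w$ meets $L_c$" and $\inf_w\inf h(\Delta_w)$.

## §4. Reverse convex duality for perturbation multifunctions

Let $X$ be a set, $x_0\in X$, and $\Gamma:X\to2^F$ a multifunction with $\Gamma(x_0)=G$. Define the *excluded sets*

$$C_y=\{x\in X\mid y\notin\Gamma(x)\}\qquad(y\in F), \tag{4.1}$$

which are denoted by $X\setminus\Gamma^{-1}(y)$ in [14]. Thus $y\in G$ if and only if $x_0\notin C_y$.

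**Theorem 4.1** ([14], theorem 3.1). *If $W\subseteq\overline R^X$ and $C_g$ is $(-W)$-convex for every $g\in G$, then every $h:F\to\overline R$ satisfies*

$$\inf h(G)=\inf_{0\ne w\in W}\ \inf\{h(y)\mid y\in F,\ w(x_0)<\inf w(C_y)\}. \tag{4.2}$$

**Proof.** The inequality $w(x_0)<\inf w(C_y)$ forces $x_0\notin C_y$, that is, $y\in G$. By hypothesis, every $y\in G$ satisfies it for some non-zero $w\in W$. So the constraint sets in (4.2) have union $G$. ∎

From now on, $X$ is a locally convex space. We use the following standard facts ([9], theorem 3.4 and its corollary): $X^*$ separates the points of $X$; and if a non-empty convex set $C\not\ni x_0$ is closed or has non-empty interior, then $p\ge p(x_0)$ on $C$ for some $p\in X^*\setminus\{0\}$. (In the second case one separates $x_0$ from the interior of $C$, which is dense in $C$.)

**Lemma 4.1.** *Let $\dim X\ge2$, let $D\subseteq X$ be non-empty and bounded, and let $p\in X^*\setminus\{0\}$ be non-negative on $D$. Then $\inf w(D)=0$ for some $w\in X^*\setminus\{0\}$.*

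**Proof.** If $\inf p(D)=0$, take $w=p$. Otherwise choose $q\in X^*$ which is not a multiple of $p$, as we may since $\dim X\ge2$, and put

$$w=q-tp,\qquad\text{where}\quad t=\inf_{x\in D}\frac{q(x)}{p(x)}. \tag{4.3}$$

The number $t$ is finite, because $q$ is bounded on $D$ and $\inf p(D)>0$. Also $w\ne0$. With $M=\sup p(D)<+\infty$, we have on $D$

$$0\le w=p\cdot(q/p-t)\le M\,(q/p-t),$$

and the last function has infimum $0$. ∎

**Theorem 4.2** (cf. [14], theorem 3.2). *Let $h:F\to\overline R$ be upper semi-continuous on a topological space $F$, and let $X$ be a locally convex space with $\dim X\ge2$. Suppose that*

$$x_0\in\overline{X\setminus C_y}\ \Longrightarrow\ y\in\overline G\qquad(y\in F). \tag{4.4}$$

*Suppose also that every $C_g$ $(g\in G)$ is non-empty, bounded and convex, and is closed or has non-empty interior. Then*

$$\inf h(G)=\inf_{0\ne w\in X^*}\ \inf\{h(y)\mid y\in F,\ w(x_0)=\inf w(C_y)\}. \tag{4.5}$$

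**Proof.** The right side is $\inf h(U)$, where $U$ is the union of the constraint sets. The set $\{h\ge\inf h(G)\}$ is closed and so contains $\overline G$. Hence it suffices to show that $G\subseteq U\subseteq\overline G$.

If $g\in G$, then $x_0\notin C_g$. Separation and lemma 4.1, with $D=C_g-x_0$, give $g\in U$.

If $y\in U$, take $w\ne0$ with $w(x_0)=\inf w(C_y)$, and $e\in X$ with $w(e)<0$. Then $x_0+\varepsilon e\notin C_y$ for all $\varepsilon>0$, so $y\in\overline G$ by (4.4). ∎

**Remark 4.1.** a) Condition (4.4) is condition (3.20) of [14], where $X$ is assumed to be normed.

b) The assumptions $\dim X\ge2$ and $C_g\ne\emptyset$ are not stated in [14], but neither can be dropped. Take $X=F$, $x_0=0$ and $\Gamma(x)=G+x$. Then $C_y=y-(F\setminus G)$, and (4.4) holds.

- For $F=R$, $G=R\setminus[-1,1]$ and $h(y)=(y-2)^2$, we have $U=\{-1,1\}$, and (4.5) would read $0=1$.
- For $G=F=R^2$ and $h=0$, all $C_y$ and $U$ are empty, and (4.5) would read $0=+\infty$.

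c) One can also prove lemma 4.1 by joining $p$ to $-p$ within a plane of $X^*$, avoiding $0$, proving that $w\mapsto\inf w(D)$ is continuous there, and applying the intermediate value theorem. Formula (4.3) replaces these three steps.

## §5. Applications to systems

**Corollary 5.1** (cf. [14], theorem 4.2). *Let $F$, $h$ and $X$ be as in theorem 4.2. Let $u:F\to X$ and $\Omega\subseteq X$ satisfy $u^{-1}(\Omega)\ne\emptyset$ and $u^{-1}(\overline\Omega)\subseteq\overline{u^{-1}(\Omega)}$. Suppose that $X\setminus\Omega$ is non-empty, bounded and convex, and is closed or has non-empty interior. Then*

$$\inf h(u^{-1}(\Omega))=\inf_{0\ne w\in X^*}\ \inf\{h(y)\mid y\in F,\ w(u(y))=\sup w(X\setminus\Omega)\}. \tag{5.1}$$

**Proof.** Take $\Gamma(x)=u^{-1}(\Omega+x)$ and $x_0=0$. Then $X\setminus C_y=u(y)-\Omega$, so (4.4) is the assumed inclusion. Moreover $C_y=u(y)-(X\setminus\Omega)$, whence $\inf w(C_y)=w(u(y))-\sup w(X\setminus\Omega)$. Now apply theorem 4.2. ∎

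**Remark 5.1.** For $X=F$, $u$ the identity and $\Omega=G$, this gives [14], theorem 5.2, with the restrictions $\dim F\ge2$ and $G\ne F$ required by remark 4.1 b). The same substitutions in theorem 4.1 give [14], theorems 4.1 and 5.1, without restrictions.
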